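# Meta-Training without Labels or Resets: Communicating Latent MDPs Are Polynomially Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast test-time rates in meta reinforcement learning are usually proved under *perfect training*, meaning that the $M$ tasks are handed to the agent. We ask whether equally useful knowledge can be learned when each training task yields one trajectory of length $T$ and its identity is never revealed. This is the latent MDP problem, whose sample complexity is exponential in $M$ in general. We show that bounded diameter removes the barrier. If all tasks have diameter at most $D$, and $T\ge DM^2$ up to logarithmic factors, then polynomially many trajectories suffice to learn the trajectory law of every history-dependent policy, and hence a nearly Bayes-optimal policy. We assume no separation, mixing, resets, or minimum task probability. The horizon may be much smaller than the number of states. We also prove that a horizon polynomial in $M$ is necessary: with diameter $O(k)$ and $T\approx M^{1/k}$, any polynomial sample bound has degree $\Omega(k)$.

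## 1 Introduction

Meta reinforcement learning (RL) trains an agent on a distribution of tasks so that it adapts quickly to a test task from the same distribution. Chen et al. (2022) and Mutti & Tamar (2024) show how much this can help. When finitely many tasks are separated and their states can be reached quickly, the test-time regret is logarithmic.

Both works assume that training has succeeded perfectly. This is reasonable with a simulator for each task. It is harder to justify when tasks are users or patients, who arrive without labels, interact once, and cannot be restarted. Training then amounts to learning a latent Markov decision process (MDP), which can take exponentially many trajectories (Kwon et al., 2021).

The standard hard instances, however, contain irreversible transitions, whereas the test-time analysis of Chen et al. (2022) assumes that each task is communicating. This suggests a question:

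> *Does the reachability that permits fast adaptation also make unlabeled training tractable?*

The difficulty is a circularity. The natural way to detect that tasks differ at a state is to visit it twice in the same task. But returning requires a route that is unknown and depends on the task, and the mixture can conceal that route. When the horizon is shorter than the number of states, the learner may initially never see a state twice.

We answer the question positively once the horizon exceeds the diameter by a factor of about $M^2$, and we show that some polynomial factor is unavoidable.

| Structure | Horizon | Training trajectories |
|---|---|---|
| None (Kwon et al., 2021; 2024) | Unrestricted | Exponential in $M$ |
| Separation everywhere (Chen et al., 2024) | $\tilde\Omega(\lambda^{-2})$ | Polynomial |
| Separation and diameter (Brunskill & Li, 2013) | $T\gg SA$ | Polynomial |
| Diameter $D$ (Theorem 5.1)\* | $\tilde\Omega(DM^2)$ | Polynomial |
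| Separation and diameter $2k+3$ (Theorem 4.1)\* | $T\approx M^{1/k}$ | $\Omega((A/T)^k)$ |

*Table 1. Here $S$ and $A$ count states and actions, and $\lambda$ is a separation parameter. Stars mark new results.*

**Contributions.**

- We prove that short trajectories make training hard, even for separated tasks of constant diameter that share an optimal policy (Section 4).
- We prove a polynomial sample bound for all communicating latent MDPs with $T=\tilde\Omega(DM^2)$. The learned policy matches the Bayes regret of perfect training up to an additive constant (Section 5).
- We develop a substitute for resets. An entropy argument makes short deviations leave little trace in the later state. A dimension argument then shows that task differences at *different* places must be correlated, which exposes hidden routes (Sections 5.1 and 5.2).

The results are statistical. Our learner is not computationally efficient, and the degree of the polynomial is large. Full proofs are in Appendix A.

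## 2 Problem Formulation

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. Logarithms are natural unless a base is shown.

### 2.1 Markov Decision Processes

All tasks share $S$ states, $A$ actions, and an initial state $s_{\rm in}$. A task is a time-homogeneous kernel $p(r,s'\mid s,a)$ over a reward $r\in\{0,1\}$ and a next state $s'$.

A *path* $\tau$ is a starting state followed by finitely many steps $(a,r,s')$. Its portion between times $i$ and $j$ is $\tau_{i:j}$. Policies may be randomized and history-dependent. Let $p(\tau)$ be the product of the kernel probabilities along $\tau$, and $\pi(\tau)$ the product of the action probabilities. The path has probability $\pi(\tau)p(\tau)$. A mixture of policies is a policy, whose weights $\pi(\tau)$ are the corresponding averages.

**Assumption 1 (Communicating tasks).** There is an integer $D\ge1$ such that, in each task and for all states $v,z$, some policy goes from $v$ to $z$ in at most $D$ expected steps.

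The policy is unknown and may differ between tasks. This is the assumption of Chen et al. (2022), from which Mutti & Tamar (2024) derive their reachability condition.

### 2.2 Meta Reinforcement Learning

A *model* $\theta=(w_i,p_i)_{i\in[M]}$ is a distribution over $M$ tasks, with repetitions allowed. A policy induces the law
$$P_\theta^\pi(\tau)=\pi(\tau)\sum_i w_ip_i(\tau)$$
on paths of length $T$ from $s_{\rm in}$. Let $V_i(\pi)$ be the expected total reward in task $i$. The test-time regret is $\mathrm{Reg}_i(\pi)=\max_{\pi'}V_i(\pi')-V_i(\pi)$. A Bayes-optimal policy minimizes the Bayes regret $\sum_iw_i\mathrm{Reg}_i(\pi)$.

### 2.3 Training from Unlabeled Trajectories

The learner knows $M,S,A,D,T$. In each trial it chooses a policy $\pi$ and observes one trajectory from $P_\theta^\pi$. Its goal is to return a model close to $\theta$ in the distance
$$d(\theta,\theta')=\max_\pi\|P_\theta^\pi-P_{\theta'}^\pi\|_1 .$$

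## 3 Previous Rates for Unlabeled Training

Without structural assumptions, Kwon et al. (2021) prove a lower bound exponential in $M$. Kwon et al. (2024) give an upper bound whose degree grows linearly with $M$.

Polynomial bounds have relied on ways to tell tasks apart. Call two tasks *$\lambda$-separated* if their kernels have $\ell_1$ distance at least $\lambda$ at some state-action pair. Brunskill & Li (2013) combine separation with bounded diameter. They use trajectories long enough to explore every pair, as do Hallak et al. (2015). Chen et al. (2024) allow short horizons when tasks are separated at every pair, or under suitable policies. Kausik et al. (2023) use a given mixing policy that visits separating pairs often.

To our knowledge, no polynomial bound was known under Assumption 1 alone. We first show why such a bound needs a condition on the horizon.

## 4 A Lower Bound for Training with Short Trajectories

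**Theorem 4.1 (Lower bound).** Let $k\ge2$, let $T\ge8k$ be a multiple of $k$, and let $A\ge2T+2$. There is a family of models with $S=2TA+2T+2$ states and the following properties.

1. Each model has at most $(2T)^k$ equally likely tasks. They are pairwise $2$-separated, have diameter at most $2k+3$, and share an optimal policy.
2. Any learner using $N\le\frac14(A/T)^k-1$ trials returns, for some model in the family, a policy with expected Bayes regret at least $T/2$.

Perfect training gives zero regret on these models. Taking $M=A=(2T)^k$ shows that unlabeled training needs $N+1\ge(MSAT)^{(k-1)/4}$. Now fix $k$ and let $T$ grow. The diameter stays constant while $T=M^{1/k}/2$. Since $k$ is arbitrary, no condition of the form
$$T\ge D\,M^{o(1)}\,\mathrm{polylog}(MSAT)$$
can guarantee polynomial sample complexity.

### 4.1 Proof Sketch

The agent passes through a sequence of combination locks, each of length $k$. Opening any lock leads to a rewarding hub, from which all states are accessible. A wrong action shows a fair random bit. A correct action shows a bit determined by the task and the current state. The task bits are $k$-wise independent, so a trajectory with fewer than $k$ correct actions looks like pure noise.

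A variant shows that reachability from $s_{\rm in}$ alone is insufficient however long the horizon is (Appendix A.1).

## 5 Polynomial Training: Beyond Separation and Resets

**Theorem 5.1 (Upper bound).** There is an absolute constant $C$ with the following property. Let $\varepsilon,\delta\in(0,1)$ and $X=2MSAT/\varepsilon$, and suppose that
$$T\ge C\,DM^2\log^3X .$$
There is a learner that, for every model $\theta$ satisfying Assumption 1, uses at most $X^C\log(2/\delta)$ trials and returns $\hat\theta$ with $d(\theta,\hat\theta)\le\varepsilon$ with probability at least $1-\delta$.

**Corollary 5.2 (Test-time regret).** On this event, a Bayes-optimal policy $\hat\pi$ for $\hat\theta$ satisfies
$$\sum_iw_i\mathrm{Reg}_i(\hat\pi)\le\min_\pi\sum_iw_i\mathrm{Reg}_i(\pi)+T\varepsilon .$$
For $\varepsilon=1/T$, each task has $\mathrm{Reg}_i(\hat\pi)\le(\mathrm{Reg}^*+1)/w_i$, where $\mathrm{Reg}^*=\min_\pi\max_i\mathrm{Reg}_i(\pi)$ is the minimax regret under perfect training.

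From now on, $a\lesssim b$ means $a\le X^cb$ for an absolute constant $c$.

After discretization, we work with a finite set $\Theta$ of models with positive weights and kernels. In each of their tasks, any state can be reached from any other within $2D$ steps with probability at least $1/3$. For a distribution $\mu$ on $\Theta$ and a policy $e$, define the *reference law* and the *disagreement*
$$\bar P^e=\mathbb E_{\theta\sim\mu}P_\theta^e,\qquad \Delta_\mu(e)=\mathbb E_{\theta\sim\mu}\|P_\theta^e-\bar P^e\|_1 .$$
For an integer $K\ge1$, later taken to be $O(\log X)$, set
$$\rho=2^{-K},\quad \ell=24MD,\quad R=\lceil8\log(2S)\rceil,\quad n=\lceil32M\log_2(1+2T\rho^{-48})\rceil .$$

**Proposition 5.3.** Suppose $T\ge KnR\ell$. For every $\mu$ there is a policy $e_\mu$ such that, for independent $\theta,\theta'\sim\mu$,
$$\Delta_\mu(e_\mu)\le\rho^{25}\quad\Longrightarrow\quad\mathbb E\,d(\theta,\theta')\lesssim\rho^{1/10}.$$

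Thus either one experiment is informative, or the plausible models already agree on all policies. This gives a Bayesian learner, and the minimax theorem removes the prior.

**Algorithm 1: Probe-then-Commit**

1. Take a prior $\mu$ on $\Theta$ as input.
2. While $\Delta_\mu(e_\mu)>\rho^{25}$, run $e_\mu$ in a new trial and replace $\mu$ with the posterior.
3. Return $\hat\theta\sim\mu$.

We construct $e_\mu$ in three steps.

### 5.1 Forgetting a Deviation

Consider a block of $R\ell$ steps in a known mixture of positive tasks. After a path $\sigma$ inside the block, let $\mathrm{Ent}(\sigma)$ be the largest entropy of the block's final state that a continuation can achieve. Call a maximizing continuation *spreading*, and let $q_\sigma$ be its final-state law. Define
$$\mathrm{gap}(\sigma)=\mathrm{Ent}(\sigma)-\min_u\mathbb E_u\,\mathrm{Ent}(\sigma^+),$$
where $\sigma^+$ extends $\sigma$ by $\ell$ steps of the policy $u$. A *descent round* plays a minimizing $u$.

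**Lemma 5.4 (Forgetting).**

1. If $\sigma$ results from a number of descent rounds chosen uniformly in $\{0,\dots,R-1\}$, then $\mathbb E\,\mathrm{gap}(\sigma)\le(\log S)/R$.
2. Playing any $u$ for $\ell$ steps from $\sigma$ and then spreading ends in a set $Z$ with probability at most $\mathrm{gap}(\sigma)+2q_\sigma(Z)$.

The agent may be unable to go back. After descending, however, it can try any short policy and still finish in a typical state.

### 5.2 Learning to Navigate

The next lemma is the core of the proof. Suppose each model proposes a policy that usually succeeds in its own tasks. Unless there is an informative experiment, a proposal from an *independent* model also succeeds often, after a suitable lead-in.

**Lemma 5.5 (Transfer).** Let $B$ be a set of paths of length $\ell$. Suppose each $\theta\in\Theta$ has a policy $u_\theta$ whose path lies in $B$ with probability at most $1/4$, from every state and in every task of $\theta$. Let $\alpha$ be a policy that stops within $T-nR\ell$ steps, and let $F$ be an event determined by its history.

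There are a policy $e$ and a continuation of $\alpha$ lasting at most $nR\ell$ steps with the following property. The last $\ell$ steps of the continuation, called its *window*, use $u_{\theta'}$ for a fresh $\theta'\sim\mu$, and
$$\bar P(F,\ \text{window}\in B)-\tfrac12\bar P(F)\lesssim\rho+\rho^{-24}\Delta_\mu(e).$$

The proof runs $n$ blocks. Given the task and the block endpoints, the block interiors are independent. Suppose that, in many blocks, some task of $\theta'$ lies outside the linear span of the tasks of $\theta$. If the two models agree on the experiment, these blocks yield many nearly orthogonal vectors in $\mathbb R^M$, which is impossible. Hence the tasks of $\theta'$ are approximately linear combinations of those of $\theta$ on paths with typical endpoints. Lemma 5.4 steers a proposed policy to such endpoints.

To apply the lemma, let $\kappa_{\theta,z}$ cycle six times through the tasks of $\theta$. For each task it spends $2D$ steps maximizing that task's probability of hitting $z$, and it stops on arrival. It takes at most $\ell/2$ steps. In every task of $\theta$, it fails with probability at most $(2/3)^6<1/8$.

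Let $\kappa_z=\mathbb E_{\theta\sim\mu}\kappa_{\theta,z}$, and let $\mathrm{nav}_p(v,z)$ be its success probability from $v$ in task $p$. Call $p$ *stranded* if $\mathrm{nav}_p(v,z)<1/4$ for some $v,z$. Let $\zeta(\theta)$ be the total weight of the stranded tasks of $\theta$.

**Lemma 5.6 (Navigation).** Suppose $T\ge KnR\ell$. There are $KS^2$ policies such that, if each has disagreement $\lesssim\rho^{25}$, then $\mathbb E_{\theta\sim\mu}\zeta(\theta)\lesssim\rho^{1/2}$.

### 5.3 From Navigation to All Policies

Once navigation works, the learner can run a test twice from the same state. The resulting second moments reveal the linear span of the tasks for all endpoints, including rare ones. We split the horizon into three segments and extend agreement to arbitrary policies one segment at a time. Each replacement costs a polynomial factor, and there are only three. This gives Proposition 5.3.

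## 6 Related Works

The question comes from the perfect-training assumption of Chen et al. (2022) and Mutti & Tamar (2024). Mutti et al. (2025) study training for separated bandits with access to each task. Latent MDPs are also polynomially learnable when the task is revealed in hindsight (Kwon et al., 2021; Zhou et al., 2023). Our learner has neither form of access.

Second moments are used to estimate task subspaces by Kwon et al. (2022) for latent bandits and by Kausik et al. (2023) under mixing. Section 5.3 builds on that idea. Coverage and switching between policy segments are central to Kwon et al. (2024). Our residual telescoping resembles the operator arguments of Liu et al. (2023). The main new step is to learn the navigation that makes repeated tests possible.

We use several classical tools:

- barycentric spanners (Awerbuch & Kleinberg, 2008);
- determinant potentials (Abbasi-Yadkori et al., 2011);
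- information gain, decoupling, and minimax duality (Russo & Van Roy, 2016; Foster et al., 2021).

Lemma 5.4 is inspired by the entropy method for random walks (Kaimanovich & Vershik, 1983) and uses maximum-entropy exploration (Hazan et al., 2019). Homing sequences (Rivest & Schapire, 1993) are an earlier substitute for resets, in a single deterministic automaton. Our lower bound combines the hidden-lock idea of Kwon et al. (2021) with the standard polynomial construction of limited independence.

## 7 Conclusion

For communicating tasks, polynomially many unlabeled trajectories of length $\tilde O(DM^2)$ give essentially the same Bayes regret as perfect training at that horizon. The same holds for all longer horizons, while a subpolynomial dependence of the horizon on $M$ is impossible.

We do not determine the best horizon exponent. In particular, it is open whether $T\approx DM^{1/k}$ admits a sample bound of degree $O(k)$. Small sample exponents and efficient algorithms also remain open.

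## A Missing Proofs

### A.1 Proof of Theorem 4.1

**Hard instance.** Let $q\in[T,2T)$ be a power of two. Evaluate a uniformly random polynomial of degree less than $k$ over $\mathbb F_q$ at $T$ distinct points. Apply a fixed nonzero $\mathbb F_2$-linear map $\mathbb F_q\to\mathbb F_2$ to each value. The resulting string $Y\in\{0,1\}^T$ is uniform on a linear code of size at most $(2T)^k$, and any $k$ of its bits are independent and uniform. The codewords index the tasks. A secret $c\in[A]^T$ indexes the model.

The states are $s_{\rm in}$, a hub, relays $(t,y)$, and layer states $(t,a,y)$, where $t\in[T]$, $a\in[A]$, and $y\in\{0,1\}$. Group the layers into consecutive *locks* of length $k$. The *good* state of layer $t$ in task $Y$ is $(t,c_t,Y_t)$. We treat $s_{\rm in}$ as layer $0$, and layer $1$ also follows layer $T$.

- From the good state in the last layer of a lock, every action leads to the hub.
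- From any other state preceding layer $t$, action $a$ leads to $(t,a,y)$. If $a\ne c_t$, then $y$ is uniform. If $a=c_t$, then $y=Y_t$ when $t$ begins a lock or the current state is good, and $y=1-Y_t$ otherwise.
- At the hub, $2T$ actions lead to the relays, one leads to $s_{\rm in}$, and the others loop. From relay $(t,y)$, action $a$ leads to $(t,a,y)$.

The reward is $1$ for actions at the hub and $0$ elsewhere.

Following $c$ reaches the hub within $2k+1$ steps from anywhere, and two further steps reach any state. Distinct codewords give different deterministic transitions, so the tasks are $2$-separated. Opening the first lock and staying at the hub is optimal in every task, with value $T-k-1\ge3T/4$.

**Indistinguishability.** Call the action $c_t$ at step $t$ a *hit*. In the *null environment*, all output bits are uniform and the agent never leaves the layers.

Consider a path through the layers with fewer than $k$ hits. Its outputs recursively prescribe one value of $Y_t$ at each hit, and these bits are independent and uniform. The path cannot open a lock. It therefore has the same probability under the model as in the null environment.

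Run $N$ training trials and one trial with the returned policy. In the null environment, the actions are independent of $c$. For uniform $c$, the probability that some trial has at least $k$ hits is at most
$$(N+1)\binom Tk A^{-k}\le1/4 .$$
By the equality of path probabilities, this bound also holds in the true environment. The expected test return is thus at most $T/4$ for some $c$. ∎

**Reachability from $s_{\rm in}$ alone.** Keep only the first lock, make its non-good final states absorbing, and take $Y$ uniform on $\{0,1\}^k$. Every state is reachable from $s_{\rm in}$ within $k+3$ steps. The same proof shows that $\Omega(A^k)=\Omega(A^{\log_2M})$ trials are needed for every $T\ge8k$.

### A.2 Coverage and Extension

Let $\mathcal T_t(s,v)$ be the set of paths of length $t$ from $s$ to $v$. For a set $E$ of paths, put
$$\|f\|_{\pi,E}=\sum_{\tau\in E}\pi(\tau)|f(\tau)| .$$
This quantity is linear in $\pi$. Consequently, $\Delta_\mu$ is linear in the policy, and revealing a policy's internal randomness does not change $\ell_1$ distances.

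Let $\mathcal L_\theta$ be the linear span of the path functions $p_1,\dots,p_M$ of $\theta$. Path probabilities multiply under concatenation. Hence fixing a prefix or suffix in a member of $\mathcal L_\theta$ gives another member, viewed as a function of the remaining segment. By $\ell_1$–$\ell_\infty$ duality,
$$\mathrm{dist}_{\pi,E}(f):=\min_{y\in\mathcal L_\theta}\|f-y\|_{\pi,E}
=\max\Big\{\sum_E\pi\phi f:\ |\phi|\le1,\ \sum_E\pi\phi p_i=0\ \ \forall i\Big\}.\tag{1}$$

We extend policies arbitrarily to all starting states and lengths before mixing them. Write $\pi(\tau a)=\pi(\tau)\pi(a\mid\tau)$. The *coverage coefficient* $C_\theta(\pi\mid\nu)$ is the least $C\ge1$ such that
$$\sum_{\tau\in\mathcal T_t(s,v)}\pi(\tau a)|y(\tau)|\le C\sum_{\tau\in\mathcal T_t(s,v)}\nu(\tau a)|y(\tau)|\tag{2}$$
for all $y\in\mathcal L_\theta$, all $s,v,a$, and all $0\le t\le T$. Summing over $a$ gives the same inequality without the final action.

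**Lemma A.1 (Coverage).** Let $C_0=MS^2A(T+1)$ and fix $\theta$.

1. If a random policy $\pi$ takes finitely many values and has mean $\nu$, then $\mathbb E\,C_\theta(\pi\mid\nu)\le C_0$.
2. Some policy $\nu_\theta$ satisfies $C_\theta(\pi\mid\nu_\theta)\le C_0$ for every $\pi$.

*Proof.* A compact set in a finite-dimensional space contains a basis of its span in which every member has coefficients in $[-1,1]$. To obtain such a *spanner*, maximize the absolute determinant and apply Cramer's rule.

Fix $(s,v,a,t)$, and let $N_\pi(y)$ be the left side of (2).

For part 1, $N_\nu=\mathbb EN_\pi$, so $N_\pi$ vanishes on the kernel of $N_\nu$ almost surely. Modulo that kernel, choose a spanner $y_1,\dots,y_m$ of the unit ball of $N_\nu$, where $m\le M$. Then $N_\pi(y)\le N_\nu(y)\sum_jN_\pi(y_j)$, and the last sum has expectation at most $M$. Sum over $(s,v,a,t)$.

For part 2, choose a spanner of the compact set of linear functionals $y\mapsto\sum_\tau\pi(\tau a)\phi(\tau)y(\tau)$, indexed by policies $\pi$ and functions $|\phi|\le1$. Its policies $\pi_1,\dots,\pi_m$ satisfy $N_\pi\le\sum_jN_{\pi_j}$ for every $\pi$. Mix all these policies uniformly over all $(s,v,a,t)$. ∎

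A *node* is a pair (time, state). The next lemma extends a linear representation from one policy to another. The coefficients may vary between nodes.

**Lemma A.2 (Extension).** Fix a task $p'$, a starting state $s$, and a set $O$ of nodes. Suppose $C_\theta(\pi\mid\nu)\le C$, and suppose that each $(t,v)\in O$ has $y_{t,v}\in\mathcal L_\theta$ with
$$\|p'-y_{t,v}\|_{\nu,\mathcal T_t(s,v)}\le\eta .$$
For a path ending at $(t,v)\in O$, write $y(\tau)=y_{t,v}(\tau)$. Let $k=k(\tau)$ be the first time from which all its nodes belong to $O$. Then
$$\sum_{\tau\in\mathcal T_t(s,v)}\pi(\tau)\,\big|y(\tau)-y(\tau_{0:k})p'(\tau_{k:t})\big|\le2CST\eta .$$

We always take $y=1$ on paths of length zero. When $k=0$, the subtracted term is therefore $p'(\tau)$.

*Proof.* For a path of length $i$ whose last two nodes lie in $O$, define
$$\mathrm{res}(\tau)=y(\tau)-y(\tau_{0:i-1})p'(\tau_{i-1:i}).$$
Set $\mathrm{res}=0$ otherwise. Comparing both terms with $p'(\tau)$ gives $\sum_{|\tau|=i}\nu|\mathrm{res}|\le2S\eta$.

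With the last step fixed, the residual is a member of $\mathcal L_\theta$ evaluated on the preceding path. So (2) gives $\sum_{|\tau|=i}\pi|\mathrm{res}|\le2CS\eta$. Finally,
$$y(\tau)-y(\tau_{0:k})p'(\tau_{k:t})=\sum_{i=k+1}^t\mathrm{res}(\tau_{0:i})\,p'(\tau_{i:t}),$$
and the continuations of each prefix have total probability at most one. ∎

### A.3 Proof of Lemma 5.4

Concavity of entropy gives $\mathrm{gap}\ge0$. Over $R$ descent rounds, the expected gaps telescope to at most $\log S$. This proves part 1.

For part 2, write $q=q_\sigma$, and let $q'$ be the final-state law obtained by playing $u$ and then spreading. By concavity, its Shannon entropy satisfies $H(q')\ge H(q)-\mathrm{gap}(\sigma)$.

The achievable laws form a convex set, and $q$ has full support. First-order optimality of $q$ gives $-\sum_zq'(z)\log q(z)\le H(q)$. Hence $\mathrm{KL}(q'\|q)\le\mathrm{gap}(\sigma)$. The variational inequality for relative entropy now yields
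$$q'(Z)\le\mathrm{KL}(q'\|q)+\log\mathbb E_q\exp(\mathbf 1_Z)\le\mathrm{gap}(\sigma)+2q(Z).\qquad∎$$

### A.4 Probing a Single Block

Lemma A.2 needs a representation at intermediate nodes. We will only have one for complete paths ending in a particular state. The following lemma bridges this gap.

**Lemma A.3 (Probe).** Fix $\mu$, a state $s$, a length $1\le L\le T$, and $\gamma\in(0,1)$. Let $(\pi_{\theta'})_{\theta'\in\Theta}$ be policies with $\mu$-mean $\nu$. There are a policy $\psi\ge\nu/(L+1)^2$ and numbers $\Gamma=\Gamma(\theta,\theta')\ge C_\theta(\pi_{\theta'}\mid\nu)$ with these properties.

1. For each $\theta$, $\mathbb E_{\theta'\sim\mu}\Gamma\lesssim1$.
2. For each task $p'$ of $\theta'$, each $E=\mathcal T_L(s,z)$, and each $y\in\mathcal L_\theta$,
$$\sum_E\pi_{\theta'}\,(y-p')_+\lesssim\Gamma^2\big(\gamma+\gamma^{-2}\|y-p'\|_{\psi,E}\big).$$

*Proof.* **Construction.** We define policies $\omega_t$ for the last $L-t$ steps by backward induction. Each ignores the history before time $t$, and $\omega_L$ is empty. For $t<L$, let $\omega_t^+$ play a uniform action and then $\omega_{t+1}$. Let $\omega_L^+$ be empty.

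For a task $p'$ and a target $z$, define the following quantities in $p'$:

- $f(t,v)$ is the probability that $\nu$, started at $s$, visits node $(t,v)$.
- $g(t,v)$ and $g^+(t,v)$ are the probabilities that $\omega_t$ and $\omega_t^+$, started at $v$, end in $z$.
- $O=\{(t,v):f(t,v)\ge\gamma,\ g^+(t,v)\ge\gamma\}$.
- $\beta(t,v)$ is the largest probability of staying in $O$ from $(t,v)$ through time $L$. Such a path ends in $z$.

Let $\chi_{t,p',z}$ attain $\beta(t,\cdot)$. It depends only on $\omega_{t+1},\dots,\omega_L$ and $\nu$. Define $\omega_t$ as the average of $\chi_{t,p',z}$ over $\theta'\sim\mu$, a uniform task $p'$ of $\theta'$, and a uniform $z$.

The policy $\psi$ chooses a pair $0\le t\le t'\le L$ uniformly. It plays $\nu$ until time $t$, then $\omega_t$ until time $t'$, and then $\omega_{t'}^+$. The choice $t=t'=L$ gives $\psi\ge\nu/(L+1)^2$.

Let $\Gamma$ be the maximum of $C_\theta(\pi_{\theta'}\mid\nu)$ and all $C_\theta(\chi_{t,p',z}\mid\omega_t)$ with $p'$ a task of $\theta'$. Bounding the maximum by the sum, Lemma A.1 gives property 1.

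**Intermediate representations.** Fix $p',z,y$. Put $\pi=\pi_{\theta'}$ and $\eta=(L+1)^2\|y-p'\|_{\psi,E}$. Each component of $\psi$ has error at most $\eta$ on $E$.

For $(t,v)\in O$, use component $(t,t)$. Sum over suffixes from $v$ to $z$, apply the triangle inequality, and divide by $g^+(t,v)$. This gives
$$\mathrm{dist}_{\nu,\mathcal T_t(s,v)}(p')\le\eta/\gamma.\tag{3}$$
At $(L,z)$, the approximant is $y$ itself.

For $(t,v),(t',v')\in O$ with $t\le t'$, use component $(t,t')$. Sum over both prefixes and suffixes, and divide by $f(t,v)g^+(t',v')$. This gives
$$\mathrm{dist}_{\omega_t,\mathcal T_{t'-t}(v,v')}(p')\le\eta/\gamma^2.\tag{4}$$

If $(L,z)\notin O$, then $f(L,z)<\gamma$. Coverage gives $\|y\|_{\pi,E}\le\Gamma(\gamma+\eta)$, which suffices. Assume from now on that $(L,z)\in O$.

**Routes inside $O$ are covered.** Fix $(t,v)\in O$. Using (4), apply Lemma A.2 from this node to $\chi_{t,p',z}$ and $\omega_t$. Let $\tilde y$ be the approximant at $(L,z)$, and let $E'=\mathcal T_{L-t}(v,z)$. Restricting to paths that stay in $O$ gives
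$$\beta(t,v)\le\|\tilde y\|_{\chi_{t,p',z},E'}+2\Gamma ST\eta/\gamma^2
\le\Gamma g(t,v)+3\Gamma ST\eta/\gamma^2.\tag{5}$$
The second inequality uses coverage and (4).

**Paths entering $O$ contribute little.** Now apply Lemma A.2 from $s$, using (3). Since $p'\ge0$,
$$\sum_E\pi\,(y-p')_+\le2\Gamma ST\eta/\gamma+\sum_{\sigma\in\mathcal I}\pi(\sigma)|y(\sigma)|\beta(\sigma).$$
Here $\mathcal I$ consists of the paths of lengths $1,\dots,L$ whose last step enters $O$ from outside, and $\beta(\sigma)$ is the value at the last node. Fixing the last step, coverage and (3) bound the final sum by
$$\Gamma\sum_{\sigma\in\mathcal I}\nu(\sigma)p'(\sigma)\beta(\sigma)+\Gamma ST\eta/\gamma .$$
Substitute (5). The paths of each length have total probability at most one, so the error term in (5) contributes at most $3\Gamma^2ST^2\eta/\gamma^2$. The main term is $\Gamma^2$ times
$$\sum_{\sigma\in\mathcal I}\nu(\sigma)p'(\sigma)g(\sigma)\le A\sum_{(t,v)\notin O,\ t<L}f(t,v)g^+(t,v)\le AST\gamma .$$
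This proves property 2. ∎

### A.5 Proof of Lemma 5.5

Set $\gamma=\rho^3$ and $\xi=\rho^{12}$.

**The experiment.** After $\alpha$ stops, run $n$ blocks of $R\ell$ steps. Maintain a *record*, initially the history of $\alpha$. In each block, define descent and spreading using the reference mixture conditioned on the current record. Then proceed as follows.

1. Descend for a uniform number of rounds in $\{0,\dots,R-1\}$, and append this path to the record. Call the resulting record $h$. Let $s$ be the current state and $L\ge\ell$ the number of steps left in the block.
2. Let $\pi_{\theta'}$ play $u_{\theta'}$ for $\ell$ steps and then spread. Lemma A.3 supplies $\nu,\psi,\Gamma$, all depending on $h$.
3. Play the remaining $L$ steps with the equal mixture $\iota$ of $\psi$ and the spreading policy. Call this path the block's *interior*. Append only its final state $z$ to the record.

This defines $e$, padded arbitrarily to length $T$. The continuation in the lemma chooses $i\in[n]$ uniformly, follows $e$ until the interior of block $i$ begins, and then plays the window.

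Later policies depend on an interior only through its endpoint. Thus, given the task and the record, the completed interiors are independent. In task $p$, an interior has the *bridge law*, proportional to $\iota(\tau)p(\tau)$ on $\mathcal T_L(s,z)$.

**Few blocks are bad.** Fix $\theta,\theta'$. Let $b$ and $b'$ be their respective posterior task weights given $h$. Call the endpoint $z$, and its block, *bad* if
$$b_j'\,\mathrm{dist}_{\iota,\mathcal T_L(s,z)}(p_j')>\xi\quad\text{for some }j.\tag{6}$$
For a bad block $i$, choose such a $j$ and a maximizer $\phi_i$ in (1). For other blocks set $\phi_i=0$. These choices depend only on the record through block $i$. Each $\phi_i$ has mean zero under the bridge of every task of $\theta$.

Let $m_i\in[-1,1]^M$ list the bridge means of $\phi_i$ in the tasks of $\theta'$. Let $\tilde m_i$ be its coordinatewise product with the posterior task weights in $\theta'$ given the record through block $i$. Then $\|\tilde m_i\|_2\le1$. For a bad block, Bayes' rule and (6) give $m_i(j)\ge\tilde m_i(j)>\xi$. Hence
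$$\langle m_i,\tilde m_i\rangle\ge\xi^2.\tag{7}$$

For $i<l$, with interiors $\tau_i,\tau_l$, consider the statistic
$$\mathrm{sign}\langle m_i,\tilde m_l\rangle\;\phi_i(\tau_i)\,\phi_l(\tau_l).$$
It is bounded by one. By conditional independence, its mean is zero under $\theta$ and $\mathbb E_{\theta'}|\langle m_i,\tilde m_l\rangle|$ under $\theta'$. The latter is therefore at most $\|P_\theta^e-P_{\theta'}^e\|_1$. By Markov's inequality and a union bound,
$$|\langle m_i,\tilde m_l\rangle|\le\xi^2/\sqrt{2n}\quad\text{for all }i<l,\tag{8}$$
except on an event of $\theta'$-probability $\lesssim\xi^{-2}\|P_\theta^e-P_{\theta'}^e\|_1$.

Suppose (8) holds, and put $W_l=\frac12\xi^4I+\sum_{i<l}m_im_i^\top$. Then $\tilde m_l^\top W_l\tilde m_l\le\xi^4$. For a bad block, (7) and Cauchy–Schwarz give $m_l^\top W_l^{-1}m_l\ge1$, so $\det W_{l+1}\ge2\det W_l$. The trace bound gives $\det W_{n+1}\le(\xi^4/2+n)^M$. The number of bad blocks is thus at most
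$$M\log_2(1+2n/\xi^4)\le n/32 .$$

From now on, draw $\theta,\theta'\sim\mu$ and, independently, a record from the reference law. Write $\Delta=\Delta_\mu(e)$. Replacing $P_{\theta'}^e$ with $\bar P^e$ and averaging gives
$$\Pr(\text{more than }n/32\text{ blocks are bad})\lesssim\Delta/\xi^2.\tag{9}$$

**One block.** Fix $\theta,\theta',h$, and write $\pi=\pi_{\theta'}$. Let $p_b=\sum_ib_ip_i$ and $p'_b=\sum_jb'_jp'_j$. Let $\bar p$ be the reference mixture given $h$. Norms without a specified set range over all paths of length $L$ from $s$.

Suppose $z$ is not bad, and put $E=\mathcal T_L(s,z)$. For each $j$ with $b_j'\ge\gamma$, choose $y_j\in\mathcal L_\theta$ with $b_j'\|p_j'-y_j\|_{\iota,E}\le\xi$. Set $Y=\sum_{j:\,b_j'\ge\gamma}b_j'y_j$. Then
$$\|p_b-Y\|_{\iota,E}\le\|p_b-p_b'\|_\iota+M(\xi+\gamma),$$
and pointwise
$$(p_b-p_b')_+\le|p_b-Y|+\sum_{j:\,b_j'\ge\gamma}b_j'\,(y_j-p_j')_+ .$$
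Since $p_b-Y\in\mathcal L_\theta$ and $\nu\lesssim\psi\le2\iota$, coverage controls the first term. Lemma A.3 controls the others. Hence
$$\sum_E\pi\,(p_b-p_b')_+\lesssim\Gamma\|p_b-p_b'\|_\iota+\Gamma^2(\gamma+\xi/\gamma^3).\tag{10}$$

Under $\pi$ and $p_b'$, the first $\ell$ steps lie in $B$ with probability at most $1/4$. Also, $\iota$ spreads with probability at least $1/2$, so Lemma 5.4 gives
$$\bar P^\pi(z\text{ bad}\mid h)\le\mathrm{gap}(h)+4\bar P^\iota(z\text{ bad}\mid h).$$
Sum (10) over the endpoints that are not bad. When $\Gamma\le1/\rho$, we obtain
$$\begin{aligned}
\bar P^\pi(B\mid h)\le{}&\tfrac14+\mathrm{gap}(h)+4\bar P^\iota(z\text{ bad}\mid h)\\
&+\|\bar p-p_b\|_\pi+X^c\big(\rho+\rho^{-1}\|p_b-p_b'\|_\iota\big)
\end{aligned}\tag{11}$$
for an absolute constant $c$.

**Averaging.** Lemma A.3 gives $\Pr(\Gamma>1/\rho)\lesssim\rho$.

The expected $\ell_1$ distance between conditional laws is at most twice the distance between the joint laws. Therefore
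$$\mathbb E\|\bar p-p_b\|_\iota\le2\Delta,\qquad \mathbb E\|p_b-p_b'\|_\iota\le4\Delta .$$
Since $\theta'$ is independent of $(\theta,h)$, linearity also gives
$$\mathbb E\|\bar p-p_b\|_{\pi_{\theta'}}=\mathbb E\|\bar p-p_b\|_\nu\lesssim\Delta .$$

Multiply (11) by $\mathbf 1_F$, take expectations, and average over the $n$ blocks. Lemma 5.4 applies conditionally on the record at the start of each block, and this record determines $F$. Using (9),
$$\bar P(F,\ \text{window}\in B)-\Big(\frac14+\frac{\log S}{R}+\frac4{32}\Big)\bar P(F)\lesssim\rho+\rho^{-24}\Delta .$$
The coefficient in parentheses is at most $1/2$. ∎

### A.6 Proof of Lemma 5.6

Fix states $v,z$. Let $u_\theta$ run $\kappa_{\theta,v}$ and, on arrival, $\kappa_{\theta,z}$, padded to $\ell$ steps. A path *succeeds* if it first visits $v$ within $\ell/2$ steps and then visits $z$ within a further $\ell/2$ steps. Let $B$ consist of all other paths of length $\ell$. The hypothesis of Lemma 5.5 holds.

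Apply that lemma $K$ times, each time extending the previous continuation. Let $F_k$ be the event that the first $k$ windows lie in $B$, and use $F=F_k$ in application $k+1$. The total length is at most $KnR\ell\le T$. If the resulting experiments have disagreement $\lesssim\rho^{25}$, then
$$\bar P(F_{k+1})-\tfrac12\bar P(F_k)\lesssim\rho .$$
It follows that $\bar P(F_K)\lesssim2^{-K}+\rho\lesssim\rho$.

In a fixed task $p$, each window succeeds with conditional probability at most $\mathrm{nav}_p(v,z)$, because its policy is drawn afresh. Thus
$$\bar P(F_K)\ge\mathbb E_{\theta\sim\mu}\sum_iw_i\big(1-\mathrm{nav}_{p_i}(v,z)\big)^K .$$
Since $(3/4)^K\ge\rho^{1/2}$, the expected weight of the tasks with $\mathrm{nav}_{p_i}(v,z)<1/4$ is $\lesssim\rho^{1/2}$. Sum over $v,z$. ∎

### A.7 Proof of Proposition 5.3

Let $L=\lceil T/3\rceil$, and split the horizon into three segments of lengths at most $L$. For fixed $\theta,\theta'$, consider functions
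$$\Phi(\tau_1,\dots,\tau_m)=\sum_ic_i\prod_{k=1}^mp_i(\tau_k)-\sum_jc_j'\prod_{k=1}^mp_j'(\tau_k)$$
of the following two types.

- **Repeated test.** Here $m=2$, and both paths range over one set $\mathcal T_t(s,v)$ with $t\le L$. The coefficients are $c_i=w_i\,\mathrm{nav}_{p_i}(s_{\rm in},s)\,\mathrm{nav}_{p_i}(v,s)$, and likewise for $c'$.
- **Full trajectory.** Here $m=3$, and the paths are the three segments of a trajectory with fixed segment endpoints. The coefficients are $c=w$ and $c'=w'$.

For policies $\pi_1,\dots,\pi_m$, where $\pi_k$ may depend on the preceding segments, put
$$\|\Phi\|_{\pi_{1:m}}=\sum_{\tau_1,\dots,\tau_m}\prod_k\pi_k(\tau_k)\,|\Phi(\tau_1,\dots,\tau_m)| .$$
Let $\mathrm{disc}(\nu)\le2$ be the maximum of this quantity over both types when every $\pi_k=\nu$. It is symmetric in $\theta$ and $\theta'$.

**Lemma A.4 (Replacement).** If $C_\theta(\pi_k\mid\nu)\le C$ for every $k$ and all preceding segments, then every $\Phi$ of either type satisfies
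$$\|\Phi\|_{\pi_{1:m}}\lesssim C^3\big(\sqrt{\mathrm{disc}(\nu)}+\zeta(\theta')\big).$$

*Proof.* Fix $E=\mathcal T_t(s,v)$ with $t\le L$. Let $\phi$ attain $\mathrm{dist}_{\nu,E}(p_j')$ in (1). Integrate the corresponding repeated test against $\phi(\tau_1)\phi(\tau_2)$ under $\nu$. All terms from $\theta$ vanish, and all terms from $\theta'$ have the same sign. Hence
$$c_j'\,\mathrm{dist}_{\nu,E}(p_j')^2\le\mathrm{disc}(\nu).$$
If $p_j'$ is not stranded, then $c_j'\ge w_j'/16$. Put $\eta_j=\max_E\mathrm{dist}_{\nu,E}(p_j')\le1$. We obtain
$$\sum_jw_j'\eta_j\le4M\sqrt{\mathrm{disc}(\nu)}+\zeta(\theta').\tag{12}$$

Let $\pi$ satisfy $C_\theta(\pi\mid\nu)\le C$, and apply Lemma A.2 with $O$ containing all nodes up to time $L$. On each $E$, the approximant of $p_j'$ has error at most $\eta_j$ under $\nu$ and at most $2CST\eta_j$ under $\pi$. Thus, for $f=y+\sum_ju_jp_j'$ with $y\in\mathcal L_\theta$ and real $u_j$, coverage gives
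$$\|f\|_{\pi,E}\le C\|f\|_{\nu,E}+3CST\sum_j|u_j|\eta_j .$$

Use this inequality to replace $\pi_m,\dots,\pi_1$ with $\nu$, in that order, fixing the other segments each time. When these segments are summed with their policy weights, the total of $|u_j|$ is at most $c_j'\le w_j'$. Therefore
$$\|\Phi\|_{\pi_{1:m}}\le C^3\Big(\mathrm{disc}(\nu)+9ST\sum_jw_j'\eta_j\Big).$$
Now apply (12). ∎

**Definition of $e_\mu$.** Take the policies $\nu_\theta$ from Lemma A.1 and set $\nu=\mathbb E_{\theta\sim\mu}\nu_\theta$. Let $e_\mu$ be the uniform mixture of these experiments:

1. The $KS^2$ policies of Lemma 5.6.
2. For each $s$ and $t\le L$, the policy that runs $\kappa_s$, then $\nu$ for $t$ steps, then $\kappa_s$, and then $\nu$ for $t$ steps. Each part uses fresh randomness. It aborts if a navigation fails, and its length is at most $\ell+2L\le T$.
3. The policy that starts $\nu$ afresh in each of the three segments.

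Assume $\Delta_\mu(e_\mu)\le\rho^{25}$. By linearity, each component has disagreement $\lesssim\rho^{25}$. Lemma 5.6 gives $\mathbb E\zeta\lesssim\rho^{1/2}$.

For a repeated test, $\nu(\tau_1)\nu(\tau_2)\Phi(\tau_1,\tau_2)$ is the difference between the two models' probabilities of navigating successfully twice and observing $(\tau_1,\tau_2)$ in experiment 2. Experiment 3 plays the same role for full trajectories. Hence $\mathbb E\,\mathrm{disc}(\nu)\lesssim\rho^{25}$.

**Two replacements.** By Lemma A.1, $C_\theta(\nu_{\theta'}\mid\nu)\le\rho^{-1/10}$ except with probability $\lesssim\rho^{1/10}$. When this bound holds, Lemma A.4 gives
$$\mathrm{disc}(\nu_{\theta'})\lesssim\rho^{-3/10}\big(\sqrt{\mathrm{disc}(\nu)}+\zeta(\theta')\big).$$

Next apply Lemma A.4 with the models exchanged and $\nu_{\theta'}$ in place of $\nu$. In $\theta'$, this policy covers every policy with coefficient $C_0$. Any policy for the full horizon decomposes into three segment policies, each depending on the preceding segments. Summing over the $S^3$ choices of endpoints yields
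$$d(\theta,\theta')\lesssim\sqrt{\mathrm{disc}(\nu_{\theta'})}+\zeta(\theta).$$
Finally, Jensen's inequality and $d\le2$ give
$$\mathbb E\,d(\theta,\theta')\lesssim\rho^{1/10}+\sqrt{\rho^{-3/10}\rho^{1/2}}+\rho^{1/2}\lesssim\rho^{1/10}.\qquad∎$$

### A.8 Proofs of Theorem 5.1 and Corollary 5.2

**Parameters.** The exponent hidden in Proposition 5.3 is absolute. In particular, it does not depend on $K$ or $\Theta$. Choose $K=O(\log X)$ so that the conclusion becomes $\mathbb E\,d(\theta,\theta')\le\varepsilon/100$. Then $1/\rho$ is polynomial in $X$, and
$$KnR\ell=O(DM^2\log^3X).$$
The horizon condition therefore holds when $C$ is large enough.

**The Bayesian learner.** Draw the true model from any prior on $\Theta$ and run Algorithm 1. By Pinsker's and Jensen's inequalities, each trial reduces the posterior entropy in conditional expectation by
$$\mathbb E_{\theta\sim\mu}\mathrm{KL}(P_\theta^{e_\mu}\|\bar P^{e_\mu})\ge\tfrac12\Delta_\mu(e_\mu)^2\ge\tfrac12\rho^{50}.$$
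The expected number of trials is thus at most $2\rho^{-50}\log|\Theta|$. Truncate the algorithm after $N_0\ge200\rho^{-50}\log|\Theta|$ trials. Truncation occurs with probability at most $1/100$.

Given the data at stopping, the true model and the output are independent posterior samples. By Proposition 5.3 and Markov's inequality, the truncated learner returns a model within $\varepsilon/4$ of the truth with probability at least $0.95$.

**Removing the prior.** There are finitely many deterministic learners that use $N_0$ trials and return a member of $\Theta$. Every randomized learner is a mixture of them. The minimax theorem for finite games gives one randomized learner that succeeds with probability at least $0.95$ for every model in $\Theta$.

**Discretization.** For $Q\ge m$, any distribution on $m$ points is within $2m/Q$ in $\ell_1$ of one whose entries are positive multiples of $1/Q$. Let $\Theta$ contain all models on this grid whose tasks satisfy the $1/3$ hitting condition of Section 5. Then
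$$\log|\Theta|\le3MS^2A\log(Q+1).$$

Rounding the true model gives $\theta^\circ$ with $d(\theta,\theta^\circ)\le(2M+4ST)/Q$. Choose $Q=\lceil100N_0(2M+4ST)/\varepsilon\rceil$. By Assumption 1 and Markov's inequality, each true task can hit any target within $2D$ steps with probability at least $1/2$. Rounding changes this probability by less than $1/6$, so $\theta^\circ\in\Theta$.

The requirement on $N_0$ depends only logarithmically on $Q$. It is therefore met by $N_0=\lceil X^c\rceil$ for a large absolute constant $c$. The complete runs under $\theta$ and $\theta^\circ$ can be coupled to agree with probability at least $0.99$. Hence the learner returns a model within $\varepsilon/3$ of $\theta$ with probability at least $0.94$.

**Confidence.** Repeat independently $O(\log(2/\delta))$ times. With probability at least $1-\delta$, more than half of the outputs are within $\varepsilon/3$ of $\theta$. Return an output that lies within $2\varepsilon/3$ of more than half of the outputs. Such an output exists, and it is within $\varepsilon$ of $\theta$ by the triangle inequality. This proves Theorem 5.1.

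**Regret.** Returns lie in $[0,T]$, so the expected return of each policy differs between $\theta$ and $\hat\theta$ by at most $T\varepsilon/2$. Applying this to $\hat\pi$ and to a Bayes-optimal policy for $\theta$ proves the first claim of Corollary 5.2. The second follows because regrets are nonnegative and the optimal Bayes regret is at most $\mathrm{Reg}^*$. ∎
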